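# Quantitative Completeness and Linear-Time Inference for Probabilistic Independence

Claude

*Autonomous unpublished manuscript*

Geiger, Paz, and Pearl gave four complete axioms for the relation "X is independent of Y," together with a cubic membership algorithm. We strengthen both results. For every set Σ of independence statements on $n$ variables, we construct one strictly positive distribution of $n$ fair coins that satisfies Σ and violates *every* nonderivable statement by $\Omega(n^{1/4}2^{-n/2}/\sqrt{\log n})$ in total variation. For the worst Σ, no distribution of binary variables improves this margin by more than a factor $O(\log n)$. We then show that membership can be decided on a unit-cost random access machine in deterministic time linear in the length of the input, and that the problem is P-complete.

## 1. Introduction

Suppose that some groups of measurements are known to be independent, and that we want a single probabilistic model displaying exactly this knowledge. The model should exhibit every independence that follows from the given ones. Every other independence should fail in it, and by as much as possible, since a very weak dependence cannot be told from none by sampling. We ask how strong these failures can all be at once, and how quickly the two kinds of statement can be distinguished.

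Let $U$ be a set of $n\ge2$ variables. A *statement* is a pair $(X,Y)$ of disjoint subsets of $U$, and it holds in a distribution $P$ if $X$ and $Y$ are independent. Its *violation* is the total variation distance

$$\delta_P(X,Y)=\frac12\sum_{a,b}\bigl|P(X=a,Y=b)-P(X=a)P(Y=b)\bigr|.$$

Write $XY$ for $X\cup Y$, and $\mathbf{cl}(\Sigma)$ for the closure of a set Σ of statements under the following sound rules:

$$
\begin{array}{lll}
\text{Trivial independence}&(X,\varnothing)&\text{(1.a)}\\
\text{Symmetry}&(X,Y)\to(Y,X)&\text{(1.b)}\\
\text{Decomposition}&(X,YW)\to(X,Y)&\text{(1.c)}\\
\text{Mixing}&(X,Y)\ \&\ (XY,W)\to(X,YW)&\text{(1.d)}
\end{array}
$$

Geiger, Paz, and Pearl (1991) proved these rules complete: for each $\sigma\notin\mathbf{cl}(\Sigma)$, some binary distribution, depending on σ, satisfies Σ and violates σ. The product of these distributions is an *Armstrong model*, one that satisfies exactly $\mathbf{cl}(\Sigma)$. Its variables, however, may take doubly exponentially many values.

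Our answer has two parts. The first (Section 2) is a quantitative completeness theorem in which one binary distribution serves for all σ. Let $\varepsilon(n)$ be the largest $\varepsilon$ such that every Σ on $n$ variables is satisfied by a binary distribution $P$ with $\delta_P(\sigma)\ge\varepsilon$ for all $\sigma\notin\mathbf{cl}(\Sigma)$. We prove that

$$\frac{c}{\sqrt{\log n}}\cdot\frac{n^{1/4}}{2^{n/2}}\ \le\ \varepsilon(n)\ \le\ c'\sqrt{\log n}\cdot\frac{n^{1/4}}{2^{n/2}} \tag{2}$$

for absolute constants $c,c'>0$. The same distribution also attains, for every $2\le k\le n/2$, the best worst-case binary margin on statements with $k$ variables, up to a factor $O(n^{3/2})$.

The second part (Section 3) is a membership algorithm whose running time is linear in the length of its input. The earlier bound is $O(|\Sigma|k^2+|\Sigma|n)$ for a query with $k$ variables. Section 4 treats conditional queries, sampling, and larger domains.

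Geiger *et al.* (1991) left open the existence of a faithful product operation for binary distributions, or equivalently of binary Armstrong models. The closest earlier result to ours is Proposition 3.24 of Ponce-Carrión and Sullivant (2024), which shows that strictly positive binary Armstrong models exist but states no bound on their violations. We use the description of independence by connected sets, due to Matúš (1994). We also use the factorization of moments over components, versions of which appear in (Drton and Richardson, 2008; Boege *et al.*, 2022; Ponce-Carrión and Sullivant, 2024). Kenig (2025) studies a complementary question, bounding the violation of *derivable* statements when the premises hold approximately. For membership, we know of no bound better than the original cubic one, which is still the bound used by Hannula *et al.* (2025).

## 2. Axiomatic Characterization with a Margin

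The *span* of $\sigma=(X,Y)$ is $XY$, and its *size* $|\sigma|$ is $|XY|$. It is *nontrivial* if both sides are nonempty. Binary variables take the values $\pm1$, and $\chi_S$ denotes the product of the variables in $S$. We write $\log$ for the binary logarithm, and put

$$M=\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n),\qquad b_j=\binom n{\min(j,\lfloor n/2\rfloor)}.$$

All implied constants are absolute.

**Definition.** A statement $(V,W)$ *cuts* a set $S$ if $S\subseteq VW$ and $S$ meets both $V$ and $W$. A nonempty set is *connected* if no member of Σ cuts it.

Singletons are connected. The union of two intersecting connected sets is connected, because a member of Σ whose span contains both must have them on the same side. The maximal connected subsets of a set $S$ therefore partition $S$; we call them its *components*. If $D$ is a component of $S$, the components of $S-D$ are the remaining components of $S$.

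The following criterion is known in substance (Geiger *et al.*, 1991; Matúš, 1994). We include its short proof.

**Proposition 1.** *A statement belongs to $\mathbf{cl}(\Sigma)$ iff it cuts no connected set.*

*Proof.* The statements that cut no connected set include Σ, and are clearly closed under (1.a)–(1.c). For (1.d), let $C\subseteq XYW$ be connected. The second premise places $C$ inside $W$ or inside $XY$. In the latter case the first premise places it inside $X$ or inside $Y$. So $(X,YW)$ does not cut $C$.

Conversely, suppose that $(X,Y)$ cuts no connected set. We use induction on its size, and may assume it nontrivial. Then $XY$ is not connected, so some $(V,W)\in\Sigma$ cuts it. Let $X_1,Y_1$ be the parts of $X,Y$ in $V$, and $X_2,Y_2$ their parts in $W$. Decomposition and symmetry give $(X_1Y_1,X_2Y_2)$, and induction gives $(X_1,Y_1)$ and $(X_2,Y_2)$. Mixing and symmetry now give $(YX_2,X_1)$ and $(YX_1,X_2)$. The second of these yields $(Y,X_2)$. Mixing this with the first yields $(Y,X)$, hence $(X,Y)$. ∎

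**Definition.** A connected set is *irreducible* if it has at least two elements and is not the union of two intersecting connected proper subsets.

**Proposition 2.** *Every statement outside $\mathbf{cl}(\Sigma)$ cuts an irreducible set. There are $O(M)$ irreducible sets.*

*Proof.* Take a minimal connected set cut by the statement. If it were the union of two intersecting connected proper subsets, neither would be cut, so both would lie on the same side. This is impossible, so the set is irreducible.

For the count we adapt Kleitman's (1966) argument for union-free families. Divide $U$ into parts $U_1,U_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Let $\mathcal I$ consist of the irreducible sets that meet both parts; at most $2^{n_1}+2^{n_2}$ irreducible sets do not.

A set $C\in\mathcal I$ cannot have proper subsets $D,E\in\mathcal I$ with $D\cap U_1=C\cap U_1$ and $E\cap U_2=C\cap U_2$, for these would intersect and have union $C$. Hence, for $i=1$ or $i=2$, the set $C$ is minimal among the members of $\mathcal I$ that have the same intersection with $U_i$. For each fixed intersection the minimal members form an antichain. Sperner's theorem gives

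$$|\mathcal I|\le2^{n_1}\binom{n_2}{\lfloor n_2/2\rfloor}+2^{n_2}\binom{n_1}{\lfloor n_1/2\rfloor}=O(M).\qquad∎$$

Assign a real number $\kappa_C$ to each connected set $C$, with $\kappa_C=0$ for singletons. Define

$$\mu(S)=\prod_{C\text{ a component of }S}\kappa_C,\qquad f=\sum_{S\subseteq U}\mu(S)\chi_S, \tag{3}$$

where $\mu(\varnothing)=1$.

**Proposition 3.** *If $f\ge0$, then $P=2^{-n}f$ is a distribution of fair coins that satisfies $\mathbf{cl}(\Sigma)$. For every statement $(X,Y)$ and all $A\subseteq X$, $B\subseteq Y$,*

$$\delta_P(X,Y)\ge\tfrac12|\mu(AB)-\mu(A)\mu(B)|. \tag{4}$$

*Proof.* The functions $\chi_S$ are orthonormal under the uniform distribution. Hence $P$ has mass one and $E_P\chi_S=\mu(S)$. In particular, each variable has mean zero.

Let $(X,Y)\in\mathbf{cl}(\Sigma)$, $A\subseteq X$, and $B\subseteq Y$. By Proposition 1, the components of $AB$ are those of $A$ together with those of $B$. Thus $E_P\chi_A\chi_B=E_P\chi_A\,E_P\chi_B$. The $\chi_A$ span all functions of $X$, and the $\chi_B$ all functions of $Y$, so $(X,Y)$ holds. Inequality (4) follows from $|\chi_{AB}|=1$. ∎

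Our task is to make $|\kappa_C|$ large on every irreducible set while keeping $f$ positive. We arrange cancellation by choosing the signs of the $\kappa_C$. Since $f$ is not linear in these signs, the choice is made in two stages, using the following published results.

*Bonami's inequality* (Bonami, 1970). If $Z=\sum_Jz_J\prod_{j\in J}s_j$ is a real multilinear polynomial in independent fair signs, and $p\ge2$, then

$$(E|Z|^p)^{2/p}\le\sum_J(p-1)^{|J|}z_J^2.$$

*Spencer's theorem* (Spencer, 1985). Given $N$ linear forms in $m\le N$ unknowns, with coefficients in $[-1,1]$, there is an assignment of $\pm1$ to the unknowns at which every form has absolute value $O(\sqrt{m\log(2N/m)})$.

**Theorem 4** (Quantitative completeness). *There is an absolute constant $c>0$ with the following property. For every set Σ of statements on $n\ge2$ variables, there is a distribution $P$ of $n$ fair coins such that*

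(a) *every outcome has probability between $\frac12\,2^{-n}$ and $\frac32\,2^{-n}$;*

(b) *$P$ satisfies every statement in $\mathbf{cl}(\Sigma)$;*

(c) *for every $\sigma\notin\mathbf{cl}(\Sigma)$,*

$$\delta_P(\sigma)\ge c\,\max\left\{\frac1{n\sqrt{b_{|\sigma|}}},\ \frac1{\sqrt{M\log n}}\right\}.$$

*Proof.* Let $0<\theta\le1/4$ be an absolute constant to be fixed later. Put

$$a_j=\frac{\theta}{n\sqrt{b_j}},\qquad\eta=\frac{\theta}{\sqrt{M\log n}},\qquad w_j=\max(a_j,\eta).$$

The $w_j$ are nonincreasing and at most θ. In (3), let $\kappa_C=s_Cw_{|C|}$ for irreducible $C$, where $s_C=\pm1$, and let $\kappa_C=0$ for all other connected sets.

*Step 1. The margin.* We show that any signs with $f\ge0$ give (c).

First, $b_{i+j}\le b_ib_j$. To see this, choose nonnegative $i'\le i$ and $j'\le j$ with $i'+j'=\min(i+j,\lfloor n/2\rfloor)$, and use $\binom n{i'+j'}\le\binom n{i'}\binom n{j'}$. It follows that

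$$w_iw_j\le\tfrac12w_{i+j}. \tag{5}$$

Indeed, if either factor equals η, the product is at most $\eta/2$. Otherwise it is $a_ia_j\le(\theta/n)a_{i+j}$. Repeated use of (5) gives $|\mu(S)|\le w_{|S|}$ for every nonempty $S$.

Let $\sigma=(X,Y)\notin\mathbf{cl}(\Sigma)$, and let $C$ be an irreducible set that it cuts. Apply (4) to the nonempty sets $A=C\cap X$ and $B=C\cap Y$:

$$\delta_P(\sigma)\ge\tfrac12\bigl(w_{|C|}-w_{|A|}w_{|B|}\bigr)\ge\tfrac14w_{|C|}\ge\tfrac14w_{|\sigma|}.$$

This is (c) with $c=\theta/4$. By Proposition 3, it remains to find signs for which $|f-1|\le1/2$ everywhere.

*Step 2. Decomposition of $f$.* Call an irreducible set $C$ *small* if $a_{|C|}>\eta$, and *large* otherwise. Thus $C$ is large iff $b_{|C|}\ge(M\log n)/n^2$, a condition that does not involve θ.

By Hoeffding's bound, at most $2^ne^{-n/18}$ subsets of $U$ have size at most $n/3$, and the same bound holds for size at least $2n/3$. So there is an absolute $n_0$ such that, for $n\ge n_0$, every large set has more than $n/3$ elements. If $n<n_0$, any signs give $|f-1|\le2^{n_0}\theta$, which suffices for small θ. Assume $n\ge n_0$.

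Let $\mathcal T_\varnothing$ be the family of nonempty sets all of whose components are small irreducible sets. For large $D$, let $\mathcal T_D$ consist of those $T\in\mathcal T_\varnothing$ that are disjoint from $D$ and for which $D$ is a component of $TD$. For $D$ large or empty, put

$$Z_D=\sum_{T\in\mathcal T_D}\mu(T)\chi_T.$$

These functions depend only on the signs of small sets. Grouping the nonzero terms of (3) by their number of large components gives

$$f=1+Z_\varnothing+\eta\sum_{D\text{ large}}s_D\,\chi_D\,(1+Z_D)+R, \tag{6}$$

where $R$ collects the sets with at least two large components. Each such set has more than $2n/3$ elements, and its coefficient has absolute value at most $\eta^2$. Whatever the signs,

$$|R|\le\eta^2\,2^ne^{-n/18}=O(\theta^2). \tag{7}$$

*Step 3. Signs of small sets.* Choose these signs independently and uniformly. Since $b_j\ge\binom nj$,

$$\sum_{C\text{ small}}\kappa_C^2\le\sum_{j=2}^n\binom nj\frac{\theta^2}{n^2b_j}\le\frac{\theta^2}n.$$

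Fix $D$ and an outcome $u\in\{-1,1\}^U$. Then $Z_D(u)$ is a multilinear polynomial in the signs with no constant term. Distinct sets $T$ contribute distinct monomials, because a set is the union of its components. Bonami's inequality with $p=2n+1$ gives

$$(E|Z_D(u)|^p)^{2/p}\le\prod_{C\text{ small}}(1+p\kappa_C^2)-1\le e^{3\theta^2}-1\le4\theta^2.$$

By Markov's inequality, $|Z_D(u)|>4\theta$ has probability at most $2^{-2n-1}$. There are at most $2^{2n}$ pairs $(D,u)$. We may therefore fix the signs of the small sets so that

$$|Z_D(u)|\le4\theta\le1\qquad\text{for all }D\text{ and }u. \tag{8}$$

*Step 4. Signs of large sets.* For each of the $2^n$ outcomes $u$, consider

$$\sum_{D\text{ large}}s_D\cdot\tfrac12\chi_D(u)\bigl(1+Z_D(u)\bigr).$$

This is now a linear form in the remaining signs, and by (8) its coefficients lie in $[-1,1]$. By Proposition 2, after adding unknowns with zero coefficients if necessary, the number $m$ of unknowns satisfies $M\le m\le2^n$ and $m=O(M)$. Since $2^n/M=O(\sqrt n)$, Spencer's theorem supplies signs that make every form $O(\sqrt{M\log n})$ in absolute value.

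The third term of (6) is then $O(\theta)$ everywhere. Together with (7) and (8), this gives $|f-1|=O(\theta)$. A sufficiently small absolute θ gives $|f-1|\le1/2$. ∎

The next theorem shows that little more can be achieved, even if biased coins and zero probabilities are allowed. Its proof uses Maurey's method of approximating a distribution by a sample (Pisier, 1981).

**Theorem 5** (Near optimality). *For every $2\le k\le n/2$ there is a set Σ of statements on $n$ variables such that, for every binary distribution $P$ satisfying Σ, some $\sigma\notin\mathbf{cl}(\Sigma)$ of size $k$ has*

$$\delta_P(\sigma)<43\sqrt{\frac{\log(2^{n+1}/b_k)}{b_k}}.$$

*Proof.* Put $N=2^n$, $b=b_k$, $\lambda=\log(2N/b)\ge1$, and $\varepsilon=43\sqrt{\lambda/b}$. For a family $F$ of $k$-subsets of $U$, let $\Sigma_F$ consist of all statements of size at most $k$ whose span is not in $F$. No member of $\Sigma_F$ cuts a member of $F$. So nontrivial statements with span in $F$ are not derivable from $\Sigma_F$.

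If $\varepsilon>1$, any nonempty $F$ proves the theorem. Assume $\varepsilon\le1$, and suppose that the theorem fails. Then every $\Sigma_F$ is satisfied by a binary distribution $P_F$ that violates all nontrivial statements with span in $F$ by at least ε. Let $Q_F$ be the product of the one-variable marginals of $P_F$. For $|S|=k$, put

$$v(S)=E_{P_F}\chi_S-E_{Q_F}\chi_S.$$

Any $k-1$ variables are mutually independent in $P_F$, so $P_F$ and $Q_F$ agree on every proper subset of $S$. Their marginals on $S$ therefore differ by $2^{-k}v(S)\chi_S$, and each nontrivial statement with span $S$ has violation exactly $|v(S)|/2$. Consequently,

$$v(S)=0\quad\text{for }S\notin F,\qquad|v(S)|\ge2\varepsilon\quad\text{for }S\in F.$$

Let $t=\lceil8/\varepsilon^2\rceil$. Draw, independently, $t$ outcomes from $P_F$ and $t$ from $Q_F$. Let $\tilde v(S)$ be the difference of the two sample means of $\chi_S$, and let $\tilde F$ be the family of $k$-sets with $|\tilde v(S)|\ge\varepsilon$. The estimate $\tilde v(S)$ has mean $v(S)$ and variance at most $2/t$. By Chebyshev's inequality, $F$ and $\tilde F$ disagree on a given $S$ with probability at most $1/4$. Hence some pair of samples gives at most $b/4$ disagreements.

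The family $\tilde F$ is determined by the two multisets of outcomes, so it has at most $\binom{N+t}t^2$ possible values. By Hoeffding's bound, each of these is within $b/4$ disagreements of at most $2^be^{-b/8}$ families. All $2^b$ families $F$ must be covered, so $e^{b/8}\le\binom{N+t}t^2$. This implies

$$t\ln\bigl(e(1+N/t)\bigr)\ge b/16. \tag{9}$$

The left side increases with $t$, and $t\le9/\varepsilon^2<b/(200\lambda)$. It is therefore at most

$$\frac b{200\lambda}\left(1+\ln\frac{2N}b+\ln\lambda+\ln200\right)\le\frac{3+\ln200}{200}\,b<\frac b{16},$$

contradicting (9). ∎

Theorem 4 gives the lower bound in (2). Theorem 5 with $k=\lfloor n/2\rfloor$ gives the upper bound, the cases $n<4$ being absorbed in the constant. For every $2\le k\le n/2$, the two theorems differ by a factor $O(n^{3/2})$. We have not closed the factor $\log n$ between the two sides of (2).

## 3. The Membership Algorithm

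Statements are given as pairs of lists of variable numbers, and $\|\Sigma\|=\sum_{\tau\in\Sigma}(1+|\tau|)$ denotes the length of Σ. We use a unit-cost random access machine with words of logarithmic length.

By Proposition 1, $(X,Y)\in\mathbf{cl}(\Sigma)$ iff no component of $XY$ meets both $X$ and $Y$. It therefore suffices to compute the components of a nonempty set $S$. Like the procedure of Geiger *et al.* (1991), ours repeatedly splits a set along a premise that cuts it. The saving lies in the search for that premise. A partial search is inherited by both halves after a split, and only the premises containing the rarest variable of the set are examined.

For each variable $x$, form the list $L(x)$ of members of Σ whose span contains $x$, and let $d(x)=|L(x)|$. Bucket sort $S$ by nondecreasing $d$. Prepare a table that reports, for each pair $(\tau,x)$, the side of τ containing $x$, if any.

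The table has $|\Sigma|n$ addresses, but only the pairs with $x\in\operatorname{span}(\tau)$ need be written. The standard device for avoiding initialization (Aho *et al.*, 1974, Exercise 2.12) gives constant access time. The whole preparation thus takes time $O(\|\Sigma\|+n)$.

A *block* is a nonempty subset $B$ of $S$, stored as an array $B[1],\dots,B[|B|]$ in the sorted order. It carries one *record* $(\tau,p)$ for each $\tau\in L(B[1])$. The record asserts that the first $p$ elements of $B$ lie in $\operatorname{span}(\tau)$, and it may be marked *finished*.

**Algorithm Components.** Give the block $S$ an unfinished record $(\tau,0)$ for each $\tau\in L(S[1])$, and call Split$(S)$.

**Procedure Split$(B)$:**

1. For each unfinished record $(\tau,p)$ of $B$, in turn:
   - (a) While $p<|B|$ and $B[p+1]\in\operatorname{span}(\tau)$, increase $p$ by one.
   - (b) If $p=|B|$, mark the record finished and scan $B$ to test whether τ cuts it. If it does, go to Step 3 with $\tau=(V,W)$.
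2. Output $B$ and return.
3. Form $B_1=B\cap V$ and $B_2=B\cap W$, preserving order. For $i=1,2$ and $0\le p\le|B|$, tabulate the number $r_i(p)$ of elements of $B_i$ among the first $p$ elements of $B$.
4. For $i=1,2$ and each $\gamma\in L(B_i[1])$, create a record of $B_i$. If $B$ has a record $(\gamma,p)$, the new record is $(\gamma,r_i(p))$, with the same mark. Otherwise it is $(\gamma,0)$, unfinished.
5. Call Split$(B_1)$ and Split$(B_2)$.

For the lookups in Step 4, the records of $B$ are copied into one shared array indexed by Σ. They are erased from it before Step 5.

**Lemma 6.** *The algorithm halts and outputs exactly the components of $S$.*

*Proof.* Each split produces two nonempty proper subsets, so the algorithm halts and its outputs partition $S$. Steps 1 and 4 preserve the assertion made by each record.

On entry to any call, a finished record $(\tau,p)$ has $p=|B|$, and $B$ lies on one side of τ. Indeed, when the record was marked, the block then current either lay on one side of τ or was immediately split along τ.

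Suppose that some $\tau\in\Sigma$ cuts $B$. Its span contains $B[1]$, so it has a record, and this record is unfinished on entry. Step 1 therefore finds a cutting statement. It follows that every output block is connected.

Finally, a split along a member of Σ never separates a connected subset of the block. Every connected subset of $S$ thus lies inside one output block. ∎

**Lemma 7.** *Over the whole computation, the increments in Step 1(a), the scans in Step 1(b), and Step 3 take time $O(\|\Sigma\|)$.*

*Proof.* The blocks that have been created and not yet split partition $S$. Call a pair $(\tau,x)$ *passed* if the current block $B$ containing $x$ has a record $(\tau,p)$, and $x$ is among the first $p$ elements of $B$. Call the pair *finished* if, in addition, that record is finished. A passed pair has $x\in\operatorname{span}(\tau)$, so there are at most $\|\Sigma\|$ of them.

Both properties survive a split. Suppose that $(\tau,x)$ is passed in $B$ and that $x$ goes to $B_i$. The element $B_i[1]$ occurs no later than $x$ in $B$, so it too lies in $\operatorname{span}(\tau)$. Hence $B_i$ inherits the record and its mark, and $x$ is among its first $r_i(p)$ elements.

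Each increment therefore passes a new pair, and each scan of $B$ finishes $|B|$ new pairs. Step 3 costs $O(|B|)$ and is charged to the scan that precedes it. ∎

**Lemma 8.** *The sum of $d(B[1])$ over all calls is at most $2\|\Sigma\|$.*

*Proof.* The calls form a binary tree whose leaves are disjoint blocks. Assign each leaf to itself. Assign each internal call to the leaf reached by moving to its second child and thereafter always to the first child. Distinct internal calls are assigned distinct leaves, so each leaf receives at most two calls.

If $B$ is assigned to the leaf $C$, then $C\subseteq B$, and the sorting gives $d(B[1])\le d(C[1])$. The sum is thus at most $2\sum_xd(x)\le2\|\Sigma\|$. ∎

**Theorem 9.** *On a unit-cost random access machine, the components of a set can be computed deterministically in time $O(\|\Sigma\|+n)$, and membership of σ in $\mathbf{cl}(\Sigma)$ can be decided in time $O(\|\Sigma\|+|\sigma|)$.*

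*Proof.* Correctness is Lemma 6. Charge the creation of a record to the block that receives it. The work not counted in Lemma 7 is then $O(1+d(B[1]))$ per call. There are fewer than $2n$ calls, so Lemma 8 gives the first bound. For the second, take $U$ to be the set of variables occurring in the input, so that $n\le\|\Sigma\|+|\sigma|$. ∎

*Remarks.* 1. If the table is initialized in the ordinary way, the time is $O((|\Sigma|+1)n)$. This still removes the term $|\Sigma|k^2$ from the earlier bound.

2. A negative answer comes with a counterexample of the kind used by Geiger *et al.* (1991). Let $C$ be a component meeting both sides of σ, and take the *parity distribution* on $C$, which is uniform on the outcomes with $\chi_C=1$. Its only nonzero moments are those of $\chi_\varnothing$ and $\chi_C$. It therefore satisfies every statement that does not cut $C$, including all of Σ, and it violates σ by at least $1/2$.

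The next result shows that membership has no efficient parallel algorithm unless $\mathrm{NC}=\mathrm P$.

**Theorem 10.** *The membership problem is P-complete under logarithmic-space reductions.*

*Proof.* It is P-complete to decide whether an atom $g$ is derivable from a set of Horn rules $B\to h$, where $B$ is a possibly empty set of atoms (Jones and Laaser, 1976). We may assume that $h\notin B$. Let $U$ consist of the atoms and two new elements $y,z$, and add the rule $\{g\}\to y$. For each rule $B\to h$, put the statement $(\{h\},\,U-B-\{h\})$ into Σ. Let $D$ be the set of derivable elements.

Every $h\in D$ forms a singleton component of $U$, by induction on its derivation. Indeed, if this holds for all elements of $B$, the component of $h$ avoids $B$. Unless it is a singleton, it is then cut by the statement for $B\to h$.

The set $U-D$, which contains $z$, is connected. For if the statement for $B\to h$ cut it, we would have $B\subseteq D$ and $h\notin D$.

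By Proposition 1, $(\{y\},U-\{y\})\in\mathbf{cl}(\Sigma)$ iff $\{y\}$ is a component of $U$. By the above, this holds iff $y\in D$, that is, iff $g$ is derivable. The reduction uses logarithmic space, and Theorem 9 places the problem in P. ∎

## 4. Extensions

This section gives two further uses of the algorithm, and then considers variables with more than two values. The first use concerns conditional conclusions drawn from unconditional premises, a setting also considered by Kenig (2025).

**Theorem 11.** *Let $X,Y,Z$ be disjoint. Then Σ implies that $X$ and $Y$ are independent given $Z$ iff no component of $XYZ$ meets both $X$ and $Y$. This can be decided in time $O(\|\Sigma\|+n)$.*

*Proof.* If no component meets both, we can partition $Z$ into $Z_1,Z_2$ so that $XZ_1$ and $YZ_2$ are unions of components. Then $(XZ_1,YZ_2)\in\mathbf{cl}(\Sigma)$, which implies the conditional independence.

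If a component $C$ meets both, take the parity distribution on $C$. It satisfies Σ. Given $Z$, the sign $\chi_{C\cap X}$ is fair, but it is determined once $Y$ is known as well. So the conditional independence fails. The time bound follows from Theorem 9. ∎

The model of Theorem 4 may involve exponentially many signs, and we do not claim that it can be generated efficiently. With a smaller margin, a binary Armstrong model can be sampled directly from Σ.

**Theorem 12.** *Every Σ has a strictly positive Armstrong model of fair coins that violates each nonderivable statement by at least $2^{-n-2}$, and that can be sampled exactly in expected time $O(\|\Sigma\|+n)$.*

*Proof.* Draw a uniformly random subset $S$ of $U$ and compute its components. If it has $r\ge1$ components and none is a singleton, then with probability $2^{-n(r-1)}$ sample from the parity distribution on $S$. In all other cases sample from the uniform distribution. The random decision takes constant expected time, since we may stop tossing coins at the first tail.

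The parity distribution on $S$ is $2^{-n}(1+\chi_S)$. The output therefore has distribution $2^{-n}f$, where $f$ is given by (3) with $\kappa_C=2^{-n}$ for every connected set of size at least two. It is strictly positive because $S$ may be empty, and it satisfies $\mathbf{cl}(\Sigma)$ by Proposition 3. A nonderivable statement cuts a connected set, so by (4) its violation is at least $(2^{-n}-4^{-n})/2\ge2^{-n-2}$. ∎

Larger domains allow larger margins. The product construction of Geiger *et al.* (1991), with one parity factor for each connected set of size at least two, has margin at least $1/2$ and uses at most $2^{2^n}$ values per variable. We close by showing that a constant margin requires doubly exponential domains in the worst case.

**Theorem 13.** *For $n\ge6$ there is a set Σ with the following property. If $P$ satisfies Σ, violates every nonderivable statement by at least ε, and gives each variable at most $q$ values, then*

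$$\ln q\ge\frac{2\varepsilon^2}{n}\,3^{\lfloor n/3\rfloor}.$$

*Proof.* Choose $m=\lfloor n/3\rfloor$ disjoint triples of variables. Let Σ consist of all statements whose span is disjoint from at least one triple. With entropy measured in nats, put

$$\nu(S)=\sum_{x\in S}H(x)-H(S).$$

This function is supermodular, is at most $n\ln q$, and vanishes on every set disjoint from some triple. Hence, whenever $S$ is disjoint from one of the triples, say $\{x,y,z\}$,

$$\nu(Sxyz)\ge\nu(Sx)+\nu(Sy)+\nu(Sz).$$

Start with the union of the triples and apply this inequality to each triple in turn. We obtain $n\ln q\ge\sum_T\nu(T)$, where $T$ ranges over the $3^m$ sets consisting of one element from each triple.

Each such $T$ is connected and has at least two elements. So for $x\in T$, the statement $(\{x\},T-\{x\})$ is not derivable. By Pinsker's inequality, the mutual information between its two sides is at least $2\varepsilon^2$. Since this mutual information is at most $\nu(T)$, the theorem follows. ∎
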